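# A SHORT PROOF OF THE DISTRIBUTION-FREE POINTWISE CONSISTENCY OF THE KERNEL REGRESSION ESTIMATE

Claude

*Autonomous unpublished manuscript*

Let a kernel $K$ on $R^d$ be bounded away from zero near the origin and comparable to $H(\|x\|)$, where $H$ is bounded and nonincreasing and $t^dH(t)\to0$. Greblicki, Krzyżak and Pawlak proved that, whatever the distribution $\mu$ of $X$, the kernel estimate of $E\{Y\mid X=x\}$ based on $n$ independent observations is consistent in probability for almost all $(\mu)$ $x$ if $E|Y|<\infty$, $h\to0$ and $nh^d\to\infty$. The convergence is complete if, in addition, $Y$ is bounded and $\sum\exp(-\alpha nh^d)<\infty$ for every $\alpha>0$. We give a short, self-contained proof of both results. It needs no theorem on differentiation of measures, only an elementary maximal inequality, which is proved here and applied once.

*Key words and phrases.* Kernel estimate, pointwise consistency, maximal inequality.

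## 1. Introduction.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with values in $R^d\times R$. The distribution $\mu$ of $X$ is arbitrary, and so is the norm $\|\cdot\|$ on $R^d$. The kernel estimate of $m(x)=E\{Y\mid X=x\}$ is

$$m_n(x)=\sum_{i=1}^nY_iK((x-X_i)/h)\Big/\sum_{j=1}^nK((x-X_j)/h),$$

with $0/0=0$. The conditions on the bandwidth $h=h(n)>0$ are

$$h(n)\to0\quad\text{as}\quad n\to\infty,\tag{1}$$

$$nh^d(n)\to\infty\quad\text{as}\quad n\to\infty.\tag{2}$$

Those on the Borel kernel $K$ are

$$c_1H(\|x\|)\le K(x)\le c_2H(\|x\|),\tag{3}$$

$$K(x)\ge c\quad\text{for}\quad\|x\|\le r,\tag{4}$$

$$t^dH(t)\to0\quad\text{as}\quad t\to\infty.\tag{5}$$

Here $c_1,c_2,c,r$ are positive constants, and $H$ is always a bounded, nonnegative, nonincreasing function on $[0,\infty)$. For complete convergence, (2) is strengthened to

$$\sum_{n=1}^\infty\exp(-\alpha nh^d(n))<\infty\quad\text{for every }\alpha>0,\tag{6}$$

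which holds when $nh^d/\log n\to\infty$. Recall that $\xi_n\to\xi$ completely if $\sum_nP\{|\xi_n-\xi|>t\}<\infty$ for every $t>0$.

Devroye [3] proved consistency at almost every point for kernels comparable to the indicator of a ball. Greblicki, Krzyżak and Pawlak [4] treated the class (3)–(5), and Theorems 1 and 2 below are theirs. Their proof has four stages:

- They quote the differentiation theorem for an arbitrary measure.
- They quote Devroye's lemma on the limit of $h^d$ divided by the measure of a ball of radius $h$.
- From these they derive a differentiation theorem for kernels, cutting the level sets of $H$ at a height that depends on $h$.
- They apply that theorem to $m$ and to two families of functions obtained by truncating $Y$.

The later treatments known to us, such as [5, Chapter 24], rest on the same lemmas.

We bypass the first three stages and keep only the maximal inequality with which the usual proof of the differentiation theorem begins. Two observations make this possible. First, $Y$ itself can be approximated in $L_1$ by a bounded variable with a continuous regression function, and for such a variable it is enough to compute a mean and a variance. Second, the approximation error and a small multiple of the normal distribution can be merged into one measure of small mass. The maximal inequality for that measure controls at once the large values of $Y$, the irregularity of $m$, and the denominator of the estimate.

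The tools are not new. The maximal inequality goes back to Besicovitch's covering argument [2]; see [6, Chapter 2], and Aldaz [1] for its connection with packings in a general norm. Combining such an inequality with a dense class is the classical route to almost everywhere convergence, and Stone [7] argues similarly for integrated errors. The comparison of $\mu$ with an absolutely continuous measure is the idea behind Devroye's lemma. From [4] we take the normalization (7), integration over level sets, truncation, and the use of an exponential bound in Theorem 2. Our contribution is the shorter route. It assumes only basic measure theory and probability, including the density of bounded continuous functions in $L_1(\mu)$.

## 2. Preliminaries and lemmas.

Multiplying $K$ by a positive constant does not change $m_n$, so we assume $K\le1$. Put $C=c_2/c_1$, and let $S(x,t)$ be the closed ball with center $x$ and radius $t$. For given $x$ and $h=h(n)$, write

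$$w(y)=K((x-y)/h),\qquad\kappa_n=\int w\,d\mu .$$

If $Z$ is a Borel function of $(X,Y)$ and $Z_i$ is the same function of $(X_i,Y_i)$, let

$$T_nZ=\frac1{n\kappa_n}\sum_{i=1}^nZ_iw(X_i).$$

Whenever $\kappa_n>0$,

$$m_n(x)=T_nY/T_n1,\tag{7}$$

so everything depends on the linear statistic $T_n$.

**LEMMA 1.** *Let $E|Y|<\infty$ and let (1)–(5) hold. Then, for almost all $(\mu)$ $x$,*

$$\inf_n\kappa_n/h^d(n)>0\tag{8}$$

*and*

$$E|T_nY-m(x)|\to0\quad\text{as}\quad n\to\infty.\tag{9}$$

The proof uses the maximal inequality in the following form.

**LEMMA 2.** *Let (3) hold, let $\nu$ be a finite Borel measure on $R^d$, and let $a>0$. There is a Borel set $D$ with $\mu(D)\le3^d\nu(R^d)/a$ such that, for all $x\notin D$ and all $h>0$,*

$$\int w\,d\nu\le Ca\int w\,d\mu .$$

**PROOF OF LEMMA 1.** Fix $\varepsilon>0$. Choose a truncation $Y'=YI_{\{|Y|\le N\}}$ with $E|Y-Y'|\le\varepsilon^2/2$, and then a bounded continuous $g$ with $E|E\{Y'\mid X\}-g(X)|\le\varepsilon^2/2$. The variable $U=Y'-E\{Y'\mid X\}+g(X)$ satisfies

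$$E\{U\mid X\}=g(X),\qquad\int|m-g|\,d\mu\le E|Y-U|\le\varepsilon^2,$$

and $|U|$ and $|g|$ are bounded by a constant $M$.

Let $\lambda$ be the standard normal distribution on $R^d$. Apply Lemma 2, with $a=\varepsilon$, to the measure

$$\nu(A)=E\{|Y-U|\,I_A(X)\}+\varepsilon^2\lambda(A),$$

whose mass is at most $2\varepsilon^2$. By Markov's inequality, the set $B_\varepsilon=D\cup\{|m-g|>\varepsilon\}$ has $\mu(B_\varepsilon)\le(2\cdot3^d+1)\varepsilon$. Fix $x\notin B_\varepsilon$. For every $n$,

$$E\{|Y-U|\,w(X)\}+\varepsilon^2\int w\,d\lambda\le C\varepsilon\kappa_n.\tag{10}$$

By (4), $\int w\,d\lambda\ge c\lambda(S(x,rh))$. This is at least a positive constant times $h^d$, because the sequence $h(n)$ is bounded and the normal density is bounded away from zero on bounded sets. Thus the second term of (10) gives (8). The first term gives

$$E|T_nY-T_nU|\le C\varepsilon .$$

It remains to consider $T_nU$. Choose $\rho>0$ so that $|g-g(x)|\le\varepsilon$ on $S(x,\rho)$. Outside this ball $w\le c_2H(\rho/h)$, and everywhere $w^2\le w$. Hence

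$$|ET_nU-g(x)|\le\frac1{\kappa_n}\int|g-g(x)|\,w\,d\mu\le\varepsilon+2Mc_2\frac{H(\rho/h)}{\kappa_n},\qquad\operatorname{var}T_nU\le\frac{M^2}{n\kappa_n}.$$

In view of (8), conditions (1) and (5) give $H(\rho/h)/\kappa_n\to0$, and (2) gives $n\kappa_n\to\infty$. Since $|g(x)-m(x)|\le\varepsilon$, the triangle inequality yields

$$\limsup_{n\to\infty}E|T_nY-m(x)|\le(C+2)\varepsilon .$$

Now let $\varepsilon$ run through $2^{-k}$, $k\ge1$. By the Borel–Cantelli lemma, almost every $(\mu)$ $x$ lies in only finitely many of the sets $B_\varepsilon$. At each such $x$, both (8) and (9) hold. ∎

**PROOF OF LEMMA 2.** Enumerate the positive rationals. Call a closed ball $S$ of positive rational radius *heavy* if $\nu(S)>a\mu(S)$, and let $D$ be the set of centers of heavy balls.

Let $x\notin D$. Since $H$ is nonincreasing, each nonempty level set $A_s=\{y:H(\|x-y\|/h)>s\}$ is a monotone limit of closed balls with center $x$ and positive rational radii. Therefore $\nu(A_s)\le a\mu(A_s)$, and by (3),

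$$\int w\,d\nu\le c_2\int_0^\infty\nu(A_s)\,ds\le c_2a\int_0^\infty\mu(A_s)\,ds\le Ca\int w\,d\mu .$$

To bound $\mu(D)$, consider the heavy balls with center in $S(0,k)$ and radius among the first $k$ rationals. Their centers form a set $D_k$, which is Borel because the measure of $S(x,t)$ is a Borel function of $x$. Clearly $D_k\uparrow D$. From these balls select $S_i=S(x_i,t_i)$, $i=1,2,\dots$, each time taking a largest one whose center is not yet covered. The radii do not increase, so

$$\|x_i-x_j\|>\max(t_i,t_j)\quad\text{for}\quad i\ne j.\tag{11}$$

The selected centers are thus uniformly separated in a bounded set. The selection therefore stops, and the selected balls cover $D_k$.

No point $y$ lies in more than $3^d$ of them. Indeed, let $y\in S_i\cap S_j$, $i\neq j$. By (11), $y$ is neither center, so $x_i=y+pu_i$ and $x_j=y+qu_j$ with unit vectors $u_i,u_j$ and, say, $p\ge q>0$. By (11) again,

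$$p<\|pu_i-qu_j\|\le p-q+q\|u_i-u_j\|,$$

whence $\|u_i-u_j\|>1$. The balls $S(u_i,1/2)$ corresponding to the $S_i$ that contain $y$ are therefore disjoint subsets of $S(0,3/2)$. Comparing volumes, there are at most $3^d$ of them. Consequently

$$a\mu(D_k)\le\sum_ia\mu(S_i)\le\sum_i\nu(S_i)\le3^d\nu(R^d),$$

and we let $k\to\infty$. ∎

## 3. Consistency.

Both theorems of [4] now follow from (7).

**THEOREM 1.** *If $E|Y|<\infty$ and (1)–(5) hold, then, for almost all $(\mu)$ $x\in R^d$,*

$$m_n(x)\to m(x)\quad\text{in probability as}\quad n\to\infty.$$

**PROOF.** Apply Lemma 1 to $Y$ and to the constant response 1. For almost all $(\mu)$ $x$, every $\kappa_n$ is positive, and $T_nY\to m(x)$ and $T_n1\to1$ in probability. Now use (7). ∎

For bounded $Y$ we add an exponential bound of Bernstein's type.

**THEOREM 2.** *If $|Y|\le\gamma<\infty$ and (1) and (3)–(6) hold, then, for almost all $(\mu)$ $x\in R^d$,*

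$$m_n(x)\to m(x)\quad\text{completely as}\quad n\to\infty.$$

**PROOF.** We may take $\gamma=1$. Since (6) implies (2), Lemma 1 applies. Fix $x$ satisfying (8) and (9). The variable $V=Yw(X)$ has $|V|\le1$ and $EV^2\le\kappa_n$. Let $0<s\le1$. From $e^u\le1+u+u^2$, valid for $|u|\le1$, we get

$$Ee^{\pm s(V-EV)}\le e^{\mp sEV}(1\pm sEV+s^2\kappa_n)\le e^{s^2\kappa_n}.$$

Independence and Markov's inequality then give

$$P\{|T_nY-ET_nY|>2s\}\le2e^{-2s^2n\kappa_n}e^{s^2n\kappa_n}=2e^{-s^2n\kappa_n},$$

which is summable by (8) and (6). By (9), $ET_nY\to m(x)$, so $T_nY\to m(x)$ completely. The same bound with $Y=1$ shows that $T_n1\to1$ completely. Division is continuous at $(m(x),1)$, so (7) gives the assertion. ∎

## 4. Conclusion.

The proof also covers some kernels outside the class of [4]. Condition (5) served only to show that $H(\rho/h)/\kappa_n\to0$. Put $L(t)=\int_{\|u\|\le t}H(\|u\|)\,du$, and let $b>0$ be the minimum of the normal density on $S(x,\rho)$. By (10) and (3),

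$$C\kappa_n\ge\varepsilon\int w\,d\lambda\ge\varepsilon c_1b\,h^dL(\rho/h).$$

Hence both theorems remain true when (5) is replaced by the weaker condition $t^dH(t)/L(t)\to0$ as $t\to\infty$. This admits $K(x)=\min(1,\|x\|^{-d})$, for which (5) fails.

The corollary of [4] on the integrated error follows in the usual way.

**COROLLARY.** *Let $|Y|\le\gamma<\infty$. Then $\int|m_n-m|\,d\mu\to0$ in the mean under the assumptions of Theorem 1, and almost surely under those of Theorem 2.*

**PROOF.** The integrand is at most $2\gamma$. In the first case, bounded convergence gives $E|m_n(x)-m(x)|\to0$ for almost all $(\mu)$ $x$, and allows us to integrate this limit over $x$. In the second case, the Borel–Cantelli lemma and Fubini's theorem show that, with probability one, $m_n(x)\to m(x)$ for almost all $(\mu)$ $x$. Bounded convergence applies again. ∎
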